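# On the Monotonicity of Multimarginal Partial Optimal Transport: Nested Approximations and Alternating Sign Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how multimarginal partial optimal transport between $m$ discrete measures depends on the transported mass $s$. For two measures, the transported parts can be chosen to grow with $s$. For three or more this is known to fail, and we ask what it costs to insist on it. We first prove that, for the $p$-Wasserstein barycenter cost, there is a nested family of transported parts that is optimal up to a factor $K_p\le 8^p$ for all $s$ simultaneously, where $K_1=2e$ and $K_2<32$. This factor does not depend on the number of measures, their sizes or the metric space, and exponential growth in $p$ is unavoidable. The proof rests on an exchange lemma that merges two partial barycenters without looking at the marginals. It leads to an algorithm whose running time is polynomial in $m$. We then describe the exact solutions. They can always be nested if and only if the space is ultrametric. On the real line with unit weights, the possible patterns in which points enter and leave the optimal plan are exactly the alternating sign matrices.

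## 1 Introduction

Partial optimal transport (POT) [7, 12] compares two measures by moving a prescribed mass $s$ between them and ignoring the rest. In applications such as positive-unlabeled learning [9], the main output is the split of each measure into a transported part, called the *active marginal*, and a discarded part. Since the right value of $s$ is rarely known, one often solves the problem for all $s$ at once [20, 10, 3]. The answers are consistent with each other, because the active marginals can be chosen to increase with $s$. In effect, POT ranks the data from the most typical point to the most outlying one.

Multimarginal partial optimal transport (MPOT) was introduced by Kitagawa and Pass [15], who showed that for the quadratic cost it is equivalent to a partial barycenter problem. Le, Nguyen, Nguyen, Pham and Ho [16] reduced discrete MPOT with a given $s$ to balanced multimarginal transport, and used it to remove outliers from several measures at once. However, the ranking is lost when $m\ge3$. By [15, Proposition 4.1], mass that is transported for one value of $s$ may be discarded for a larger value.

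In this paper, we ask whether a single ranking can still be nearly optimal for every $s$, and how far the exact solutions can be from a ranking. We know of no earlier result on either question beyond the counterexamples in [15].

The closest work in technique concerns incremental medians [18], where one seeks nested sets of facilities that are nearly optimal for every cardinality. Chrobak, Kenyon, Noga and Young [11] and Lin, Nagarajan, Rajaraman and Williamson [17] obtained the ratios $8$ and $2e$ by merging solutions whose costs grow geometrically. We borrow that scheme. Their merging step moves each facility to a nearest neighbor, which works because a client needs only one facility. In MPOT, the whole barycenter must fit into each marginal under capacity constraints, so a different merging step is needed.

**Contribution.** We define the *price of nesting* as the least factor by which a family of plans with increasing active marginals can approximate MPOT for all $s$. Our results are as follows.

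- For barycenter costs with exponent $p$, the price is at most a constant $K_p\le 8^p$, for any number of marginals (Theorem 1). When $p=1$, one plan even serves all masses. No such bound holds for general tensors with $m=3$, or for the chain cost $\sum_k|x_{k+1}-x_k|^2$.
- For two prescribed masses, the worst price is exactly $2$ when $p=1$. For every $p$ it is $(1+\sqrt2)^p$ up to a factor of $5$ (Proposition 1).
- A nested family with a constant factor can be computed in polynomial time, without forming the $n^m$ entries of the cost tensor (Proposition 2).
- The price equals one for all instances on a metric space if and only if the space is ultrametric (Theorem 2).
- On the line with unit weights, the activation patterns of exact solutions are precisely the alternating sign matrices (Theorem 3). For two marginals, only permutation matrices occur.

**Organization.** Section 2 gives background and defines nested families. Section 3 bounds the price of nesting and presents the algorithm. Section 4 studies exact solutions, and Section 5 concludes. Full proofs are in the Appendices.

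**Notation.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$, and $\delta_x$ is the unit mass at $x$. A measure $\mu$ on a finite set is identified with a nonnegative vector, and $|\mu|$ is its total mass. Inequalities, minima $\wedge$ and maxima $\vee$ of arrays are entrywise. The $k$-th marginal of a tensor $\mathbf X$ is $c_k(\mathbf X)$. The $p$-Wasserstein distance between measures of equal mass is $W_p$. We use the convention $0/0=0$.

## 2 Preliminary

In this section, we recall MPOT, define the price of nesting, and collect standard facts about barycenter costs.

### 2.1 Multimarginal Partial Optimal Transport

For $k\in[m]$, let $P_k$ be a measure with distinct support points $x_{k,1},\dots,x_{k,n}$ and weight vector $\mathbf r_k\in\mathbb R^n_+$. Let $\mathbf C\in\mathbb R_+^{n^m}$ be a cost tensor and let $\bar s=\min_k|\mathbf r_k|$. For $0\le s\le\bar s$, the set of *plans of mass $s$* and the MPOT value are

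$$
\Pi^s=\Big\{\mathbf X\in\mathbb R_+^{n^m}:\ c_k(\mathbf X)\le\mathbf r_k\ \ \forall k,\ \ \sum_vX_v=s\Big\},\qquad V(s)=\min_{\mathbf X\in\Pi^s}\langle\mathbf C,\mathbf X\rangle .
$$

The function $V$ is continuous, convex, nondecreasing and piecewise linear, with $V(0)=0$. We count $0$ and $\bar s$ among its breakpoints.

### 2.2 Nested Families

**Definition 1 (Price of nesting).** A family of plans $\mathbf X^s\in\Pi^s$ is *nested* if $c_k(\mathbf X^s)\le c_k(\mathbf X^t)$ for all $k$ and all $s\le t$. It is *$\rho$-optimal* if $\langle\mathbf C,\mathbf X^s\rangle\le\rho V(s)$ for all $s$. The *price of nesting* is the least $\rho\ge1$ for which there is a nested $\rho$-optimal family indexed by $[0,\bar s]$.

It suffices to choose the plans at the breakpoints of $V$, since linear interpolation then preserves both properties. The price is therefore the value of a finite linear program, and it is attained. For $m=2$ it always equals one, by the successive shortest path algorithm.

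### 2.3 Barycenter Costs

Let $(\mathcal Y,d)$ be a metric space that contains the support points and whose closed balls are compact. Given $p\ge1$ and coefficients $\lambda_k>0$, the *barycenter cost* is

$$
C_v=\min_{y\in\mathcal Y}\ \sum_{k=1}^m\lambda_k\,d(x_{k,v_k},y)^p .\tag{1}
$$

In Euclidean space with $p=2$ and equal coefficients, this is a multiple of the cost $\sum_{k<l}\|x_k-x_l\|^2$ studied in [15]. Without changing $\mathbf C$, we may replace $\mathcal Y$ by a finite subset $Y$ that contains the support points and a minimizer for each $v$.

For a matrix $f$ indexed by $Y\times Y$, put $\ell(f)=\sum_{y,z}f(y,z)\,d(y,z)^p$. Let $\beta$ and $P$ be measures on $Y$ with $|\beta|\le|P|$. An *embedding of $\beta$ in $P$* is a nonnegative matrix whose first marginal is $\beta$ and whose second marginal, called its *image*, is at most $P$. We define

$$
D(\beta,P)=\min_{f\text{ embeds }\beta\text{ in }P}\ell(f)^{1/p},\qquad \Phi(\beta)=\Big(\sum_{k=1}^m\lambda_kD(\beta,P_k)^p\Big)^{1/p}.
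$$

Both quantities are nondecreasing in $\beta$. When $\beta$ and $P$ are integral, some optimal embedding is integral.

The next two lemmas are known. The first is the discrete form of [15, Proposition 1.1], which follows [8]. The second is monotonicity for two marginals. We include short proofs in Appendix D.

**Lemma 1.** *If $f_k$ embeds $\beta$ in $P_k$ for each $k$, then there is a plan whose marginals are the images of the $f_k$ and whose cost is at most $\sum_k\lambda_k\ell(f_k)$. It can be chosen with at most $mn|Y|$ nonzero entries, and integral if the $f_k$ are. Conversely, for every plan there are such $\beta$ and $f_k$ for which the two costs are equal, and they are integral if the plan is. In particular, $V(s)=\min_{|\beta|=s}\Phi(\beta)^p$.*

**Lemma 2.** *Let $\alpha\le\gamma$ and $|\gamma|\le|P|$, and let $f$ be an optimal embedding of $\alpha$ in $P$. Then some optimal embedding of $\gamma$ in $P$ has an image that dominates the image of $f$. It can be chosen integral if $f$, $\gamma$ and $P$ are.*

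**Anchored instances.** For lower bounds, we add a marginal $P_0$ with coefficient $\Lambda\to\infty$. The tensor (1) then increases to

$$
C^\infty_v=\sum_{k\ge1}\lambda_k\,d(x_{k,v_k},x_{0,v_0})^p .
$$

As there are finitely many entries, for any $\epsilon>0$ we have $(1-\epsilon)\mathbf C^\infty\le\mathbf C\le\mathbf C^\infty$ once $\Lambda$ is large. Hence the price for $\mathbf C$ tends to the price for $\mathbf C^\infty$. We call the limit the instance *anchored at $P_0$*. In it, the cheapest plan whose $0$-th marginal is $\beta\le P_0$ costs exactly $\Phi(\beta)^p$, where the sum in $\Phi$ runs over $k\ge1$.

## 3 The Price of Nesting

In this section, we first show that the price can be large for general costs. We then bound it for barycenter costs and turn the bound into an algorithm.

### 3.1 Two Obstructions

**Example 1 (General tensors).** Let $m=3$, $\mathbf r_1=\mathbf r_2=(1,1,0)$ and $\mathbf r_3=(1,1,1)$. Set $C_{111}=0$ and $C_{122}=C_{213}=1$, and let all other entries equal $L\ge1$. Then $V(1)=0$ and $V(2)\le2$.

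A $\rho$-optimal nested family must use the entry $(1,1,1)$ at mass $1$. At mass $2$, its third marginal therefore saturates the first point, so $X_{122}+X_{213}\le1$. The other two marginals give $X_{111}+X_{122}\le1$ and $X_{111}+X_{213}\le1$. Thus the three cheap entries carry mass at most $3/2$, and the price is at least $L/4$.

**Example 2 (The chain cost).** On the line, index the marginals by $k=0,\dots,T$ and take the cost $\sum_{k<T}|x_{k+1}-x_k|^p$. Let $P_k$ put unit mass on each point of the set $\{k-T,0,k\}$. Only the path $x_k=0$ has cost zero. The two paths $x_k=k-T$ and $x_k=k$ give $V(2)\le2T$.

At mass $2$, a $\rho$-optimal nested family therefore has marginals $\delta_0+(1-h_k)\delta_{k-T}+h_k\delta_k$, with $h_0=0$ and $h_T=1$. Between steps $k$ and $k+1$, mass at least $h_{k+1}-h_k$ goes from $(-\infty,0]$ to $k+1$. Mass at least $h_{k+1}-h_k$ also goes from $k-T$ to $[0,\infty)$. One of these two moves has length at least $T/2$. The total cost is thus at least $(T/2)^p$, and the price is at least $T^{p-1}/2^{p+1}$.

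So even a cost built from distances on the line can have a price that grows with the number of marginals.

### 3.2 A Bound for Any Number of Marginals

Our main result shows that this never happens for barycenter costs. Define

$$
K_p=\inf_{q>1}\Big(\frac{2q}{q-1}\Big)^p\,\frac{q^p-1}{p\ln q}.
$$

Taking $q=e$, $q=5/2$ and $q=2$ gives $K_1=2e$, $K_2<32$ and $K_p\le8^p$, respectively.

**Theorem 1.** *Let $\mathbf C$ be a barycenter cost with exponent $p$, for any metric space, marginals and coefficients.*

*(a) There is a nested $K_p$-optimal family.*

*(b) If the weights $\mathbf r_k$ are integers, there are nested integral plans $\mathbf X^1,\dots,\mathbf X^{\bar s}$, each of which costs at most $8^p$ times as much as the best integral plan of the same mass.*

*(c) If $p=1$, there is a single plan of mass $\bar s$ whose cheapest part of mass $s$ costs at most $10\,V(s)$, for every $s$.*

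**Remark 1.** With unit weights, part (b) orders the points of each marginal so that, for every $s$, the first $s$ points can be grouped into nearly optimal tuples. Part (a) extends to arbitrary finite measures on Euclidean space with finite $p$-th moments, which covers the setting of [15] (see Appendix D.5).

Part (c) has no analogue for $p>1$, even when $m=2$. For unit masses on $\{0,\dots,n-1\}$ and $\{1,\dots,n\}$, a plan that contains the zero-cost plan of mass $n-1$ must pair $0$ with $n$. It loses a factor $n^{p-1}$.

**Remark 2.** Let $p=1$ and take the marginals $P_0-\delta_x$ for $x\in Y$, anchored at $P_0=\sum_{y\in Y}\delta_y$. Then $\Phi(P_0-h)$ is the cost of the fractional median solution that opens the facilities $h$. Thus incremental medians correspond to marginals that differ from one another in a single point. Theorem 1 shows that the ratios of [11, Theorems 1 and 7] persist for arbitrary marginals.

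The key to the proof is a way to enlarge a barycenter $\alpha$ to the mass of another barycenter $\beta$. Each marginal has its own view of which part of $\beta$ competes with $\alpha$ for capacity. The next lemma shows that one choice satisfies all of them.

**Definition 2 (Completion).** Let $|\alpha|\le|\beta|$, and let $\beta^\circ$ be the image of an optimal embedding of $\alpha$ in $\beta$. The measure $\alpha\oplus\beta=\alpha+(\beta-\beta^\circ)$ is a *completion* of $\alpha$ by $\beta$. It dominates $\alpha$ and has mass $|\beta|$.

**Lemma 3 (Universal exchange).** *For every completion and every measure $P$ with $|P|\ge|\beta|$,*

$$
D(\alpha\oplus\beta,P)\le D(\alpha,P)+2D(\beta,P).
$$

*Consequently, $\Phi(\alpha\oplus\beta)\le\Phi(\alpha)+2\Phi(\beta)$.*

*Proof Sketch of Theorem 1.* The full proof, including that of Lemma 3, is in Appendix A. Embed $\alpha$ and $\beta$ in $P$ separately, and give the added mass $\beta-\beta^\circ$ its place in the second embedding. This evicts some mass of $\alpha$. The evicted mass takes the place of its partner in $\beta^\circ$, which may evict more mass, and so on. The cascade can be long. However, it also describes a competing embedding of $\alpha$ in $\beta$, so the optimality in Definition 2 bounds its total cost.

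Given the lemma, we successively complete barycenters whose costs grow geometrically, and the losses form a geometric series. Lemma 2 then turns nested barycenters into nested active marginals. ∎

For two masses, Lemma 3 gives the right answer. The same examples bound the price of nesting from below.

**Proposition 1.** *Let $\rho_p$ be the least number such that, for every barycenter cost with exponent $p$ and any two masses $s<t$, there is a nested $\rho_p$-optimal pair of plans. Then $\rho_1=2$, and*

$$
\max\Big\{2,\ \tfrac15(1+\sqrt2)^p\Big\}\le\rho_p\le(1+\sqrt2)^p .
$$

*The exponential lower bound already holds for three measures on the line.*

### 3.3 Algorithmic Developments

The construction behind Theorem 1 is summarized in Algorithm 1.

> **Algorithm 1: NestMPOT**
>
> **Parameters:** a finite set $Y$, a ratio $q>1$, a scale $\tau>0$.
>
> 1. Set $t_0=0$, and $t_j=\tau q^{j-1}$ for $j\ge1$.
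> 2. For $j=0,1,\dots$, find a measure $\beta_j$ on $Y$ of largest mass $s_j\le\bar s$ subject to $\Phi(\beta_j)\le t_j$. Stop when $s_j=\bar s$.
> 3. Set $\gamma_0=\beta_0$ and $\gamma_j=\gamma_{j-1}\oplus\beta_j$.
> 4. For each $k$, embed the $\gamma_j$ optimally in $P_k$, with images $Q_k^0\le Q_k^1\le\cdots$ (Lemma 2).
> 5. Combine the embeddings of $\gamma_j$ into a plan $\mathbf X^{s_j}$ (Lemma 1).
> 6. **Return** the linear interpolation of the zero plan and the plans $\mathbf X^{s_j}$.

The set $Y$ of Section 2.3 can have exponential size. Following Borgwardt [6], we run the algorithm on the union $Y_0$ of the supports instead.

**Proposition 2.** *Fix an integer $p$. Assume that the weights, the coefficients and the values of $d^p$ on $Y_0$ are rational. With $Y=Y_0$, $q=2$ and a suitable $\tau$, Algorithm 1 runs in time polynomial in $m$, $n$ and the bit length of the input. It returns a nested $16^p$-optimal family. In Euclidean space with $p=2$, the family is $128$-optimal.*

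For comparison, the algorithm of [16] treats one mass to additive accuracy $\varepsilon$, in time at least $n^m$. When $m$ and the dimension are part of the input, exact solution is NP-hard even for a single mass [2].

## 4 Active Marginals of Exact Solutions

In this section, we determine the spaces in which nesting is free, and then describe exactly how it fails on the line.

### 4.1 Ultrametric Spaces

A metric is an *ultrametric* if $d(a,c)\le\max\{d(a,b),d(b,c)\}$ for all $a,b,c$.

**Theorem 2.** *Fix $(\mathcal Y,d)$ and $p\ge1$. The following are equivalent.*

*(a) The metric $d$ is an ultrametric.*

*(b) Every instance with a barycenter cost on $\mathcal Y$ has a nested family of optimal plans.*

*(c) Every such instance with four marginals has a nested family of optimal plans.*

*Proof Sketch of Theorem 2.* In an ultrametric space, $\Phi(\beta)^p$ is a sum of convex functions of the masses that $\beta$ gives to balls. The balls form a tree, which allows an exchange without loss. Conversely, any triangle with a unique longest side carries an instance in which one vertex is used at mass $1$ and dropped at mass $2$. The details are in Appendix B. ∎

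### 4.2 The Real Line

We now take unit weights $\mathbf r_k=(1,\dots,1)$. A tensor is *Monge* if $C_{u\wedge v}+C_{u\vee v}\le C_u+C_v$ for all $u,v\in[n]^m$. Every barycenter cost on the line is Monge when the support points are indexed in increasing order. Indeed, $|x-y|^p$ is submodular, so if $y$ and $y'$ are minimizers in (1) for $u$ and $v$, we can use $y\wedge y'$ for $u\wedge v$ and $y\vee y'$ for $u\vee v$.

**Definition 3 (Activation matrix).** Suppose that, for each $s\in[n]$, all optimal plans of mass $s$ have the same first marginal $\mathbf a^s$, as is the case for generic tensors. Put $\mathbf a^0=0$. The *activation matrix* is the $n\times n$ matrix whose $s$-th row is $\mathbf a^s-\mathbf a^{s-1}$.

An entry $1$ records that a point enters the optimal plan, and an entry $-1$ records that it leaves. For $m=2$, the activation matrix is a permutation matrix, namely the ranking discussed in Section 1.

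An *alternating sign matrix* [19] is a square matrix with entries in $\{0,1,-1\}$ such that, in every row and column, the nonzero entries alternate in sign and sum to $1$.

**Theorem 3.** *For an $n\times n$ matrix $M$, the following are equivalent.*

*(a) $M$ is an alternating sign matrix.*

*(b) $M$ is the activation matrix of a Monge tensor, for some number of marginals.*

*(c) $M$ is the activation matrix of a Monge tensor with three marginals.*

*(d) $M$ is the activation matrix of a quadratic barycenter cost on the line with $n+1$ marginals.*

**Example 3.** For $n=3$, the only alternating sign matrix that is not a permutation matrix is

$$
\begin{pmatrix}0&1&0\\1&-1&1\\0&1&0\end{pmatrix}.
$$

So the only possible failure of monotonicity is the sequence of active sets $\{2\},\{1,3\},\{1,2,3\}$. For odd $n$, the analogous diamond-shaped matrix has $(n-1)^2/4$ negative entries. In the corresponding instance, the middle point changes its status at every step.

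*Proof Sketch of Theorem 3.* The full proof is in Appendix C. Uncrossing optimal plans of masses $s$ and $s+1$ shows that their active sets interlace, and interlacing sequences of sets are in bijection with alternating sign matrices.

For (c), we let one auxiliary marginal fill from the left and another from the right. The $t$-th tuple at mass $s$ then has auxiliary coordinates $(t,n-s+t)$. Interlacing says precisely that the desired first coordinate is a monotone function of these two, so a Monge cost can enforce it. For (d), we write the desired coordinate as a sum of $n-1$ threshold functions and realize each by one marginal. ∎

## 5 Conclusion

In this paper, we have shown that the monotonicity of partial optimal transport survives for partial barycenters up to a constant factor in cost, whatever the number of marginals. Exact monotonicity characterizes ultrametric spaces, and on the line it is replaced by the alternating sign condition.

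We have not found the best constant for all masses simultaneously. It lies between $2$ and $2e$ for $p=1$, and its exponential growth rate in $p$ lies between $1+\sqrt2$ and $8$. We also do not know whether a bounded number of marginals suffices in Theorem 3(d).

---

# Supplement to "On the Monotonicity of Multimarginal Partial Optimal Transport"

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D contains the remaining proofs.

## A PROOF OF THEOREM 1

Steps 1–3 prove Lemma 3, and Steps 4–6 prove the three parts of the theorem.

Let $\pi$ be the optimal embedding of $\alpha$ in $\beta$ that defines the completion. Put $\beta'=\beta-\beta^\circ$ and $\gamma=\alpha+\beta'$. Let $f$ and $g$ be optimal embeddings of $\alpha$ and $\beta$ in $P$, with images $A$ and $B$.

**Step 1: We identify the evicted mass.** For $a,z,b\in Y$, define

$$
T(a,z,b)=\frac{f(a,z)\,g(b,z)}{\max\{A(z),B(z)\}},\qquad\theta(z)=\frac{A(z)}{\max\{A(z),B(z)\}} .
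$$

The array $T$ records that mass of $\alpha$ at $a$ and mass of $\beta$ at $b$ compete for capacity at $z$. It satisfies

$$
\sum_bT(a,z,b)\le f(a,z),\qquad\sum_aT(a,z,b)=\theta(z)\,g(b,z).\tag{2}
$$

We claim that there are functions $\varphi,\psi:Y\to[0,1]$ such that

$$
\varphi(a)\alpha(a)=\sum_{z,b}T(a,z,b)\psi(b),\qquad\psi(b)\beta(b)=\beta'(b)+\sum_a\varphi(a)\pi(a,b).\tag{3}
$$

For $\psi\in[0,1]^Y$, the right side of the first equation lies in $[0,\alpha(a)]$ by (2), so it defines $\varphi\in[0,1]^Y$. For $\varphi\in[0,1]^Y$, the right side of the second equation lies in $[0,\beta(b)]$, so it defines $\psi\in[0,1]^Y$. Both maps are continuous and order preserving. Iterating them from $\psi=0$ gives a bounded nondecreasing sequence, whose limit solves (3).

**Step 2: We bound the cost of moving the evicted mass.** Let $T'(a,z,b)=T(a,z,b)\psi(b)$, and denote its three two-index marginals by $f'(a,z)$, $g'(b,z)$ and $\sigma(a,b)$. By (2),

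$$
f'\le f,\qquad g'(b,z)=\psi(b)\theta(z)g(b,z)\le g(b,z).\tag{4}
$$

Let $\pi'(a,b)=\varphi(a)\pi(a,b)$. By (3), each of $f'$, $\sigma$ and $\pi'$ has first marginal $\varphi\alpha$, and $\pi'$ has second marginal $\psi\beta-\beta'$. By (4), the second marginal of $\sigma$ is at most $\psi\beta$.

Therefore $\pi-\pi'+\sigma$ is nonnegative, has first marginal $\alpha$, and has second marginal at most

$$
(\beta-\beta')-(\psi\beta-\beta')+\psi\beta=\beta .
$$

It is thus an embedding of $\alpha$ in $\beta$, and the optimality of $\pi$ gives $\ell(\pi')\le\ell(\sigma)$. Using $d(a,b)\le d(a,z)+d(z,b)$ and Minkowski's inequality with respect to $T'$, we obtain

$$
\ell(\pi')^{1/p}\le\ell(\sigma)^{1/p}\le\ell(f')^{1/p}+\ell(g)^{1/p}.\tag{5}
$$

**Step 3: We embed $\gamma$ in $P$ by two moves.** Let $A'$ be the second marginal of $f'$. The first move is

$$
h_1=(f-f')+\pi'+\operatorname{diag}(\beta').
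$$

Its first marginal is $\gamma$ and its second marginal is $\xi=(A-A')+\psi\beta$. By (5) and the triangle inequality for the $p$-norm on $\mathbb R^2$,

$$
\ell(h_1)^{1/p}\le\Big[\ell(f-f')+\big(\ell(f')^{1/p}+\ell(g)^{1/p}\big)^p\Big]^{1/p}\le\ell(f)^{1/p}+\ell(g)^{1/p}.
$$

The second move starts from $\xi$. It leaves $A-A'$ in place and transports $\psi\beta$ by the matrix $\psi(b)g(b,z)$, at cost at most $\ell(g)$. Put $B'(z)=\sum_b\psi(b)g(b,z)\le B(z)$. Since $f'$ and $g'$ have the same marginal in $z$, equation (4) gives $A'=\theta B'$. The second move therefore ends at

$$
A-A'+B'=A+(1-\theta)B'\le A+(1-\theta)(A\vee B)=A\vee B\le P .
$$

The triangle inequality for $W_p$ now yields $D(\gamma,P)\le\ell(f)^{1/p}+2\ell(g)^{1/p}$. The bound on $\Phi$ follows by Minkowski's inequality in $k$. This proves Lemma 3.

**Step 4: We prove part (a).** Run Algorithm 1 on the set $Y$ of Section 2.3. The output is nested by construction. By Lemma 1, $s_j$ is the largest $s$ with $V(s)\le t_j^p$.

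If $s_0=\bar s$, all plans in the output have cost zero and we are done. Otherwise, call $\tau$ *small* if $\tau^p$ is at most the value of $V$ at the first breakpoint after $s_0$. For small $\tau$, the function $V$ is affine on $[s_0,s_1]$ and $V(s_1)=\tau^p$. Fix such a $\tau$. By Lemma 3,

$$
\langle\mathbf C,\mathbf X^{s_j}\rangle^{1/p}\le\Phi(\gamma_j)\le2(t_1+\dots+t_j)\le\frac{2q}{q-1}\,t_j.\tag{6}
$$

For $w>0$, let $\lceil w\rceil_\tau$ be the least element of $\{\tau q^i:i\in\mathbb Z\}$ that is at least $w$. For $s\le s_0$, the plan $\mathbf X^s$ has cost zero. We claim that for $s>s_0$,

$$
\langle\mathbf C,\mathbf X^s\rangle\le\Big(\frac{2q}{q-1}\,\big\lceil V(s)^{1/p}\big\rceil_\tau\Big)^p.\tag{7}
$$

If $s\in(s_0,s_1]$, the cost is at most $\frac{s-s_0}{s_1-s_0}(2\tau)^p=2^pV(s)$, which implies (7). If $s\in(s_{j-1},s_j]$ with $j\ge2$, then $t_{j-1}<V(s)^{1/p}\le t_j$. Hence $\lceil V(s)^{1/p}\rceil_\tau=t_j$, and (7) follows from (6) at the two ends of the interval. In particular, for $q=2$ the output is $8^p$-optimal.

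Now average the $N$ families obtained from the small scales $\tau q^{-i/N}$ with $0\le i<N$. The average is again nested. For a fixed $w>0$, the $N$ ratios $\lceil w\rceil/w$ lie one in each of the intervals $[q^{(i-1)/N},q^{i/N})$ with $i\in[N]$. By (7), the price of nesting is at most

$$
\Big(\frac{2q}{q-1}\Big)^p\frac1N\sum_{i=1}^Nq^{pi/N}\ \xrightarrow[N\to\infty]{}\ \Big(\frac{2q}{q-1}\Big)^p\frac{q^p-1}{p\ln q}.
$$

Since $q>1$ is arbitrary and the price is attained, part (a) follows.

**Step 5: We prove part (b).** Let $V_{\mathbb Z}(s)$ be the least cost of an integral plan of mass $s$. By Lemma 1, it is the minimum of $\Phi(\beta)^p$ over integral $\beta$ of mass $s$.

Run lines 1–3 of Algorithm 1 with $q=2$, with $\beta_j$ restricted to integral measures, and with integral completions. Choose $\tau^p$ to be at most every positive value of $V_{\mathbb Z}$. As in (6), $\Phi(\gamma_j)\le4t_j$.

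Build $\gamma_0$, and then pass from each $\gamma_{j-1}$ to $\gamma_j$, by adding one unit of mass at a time. This gives an increasing sequence of integral measures $\gamma^s$ of mass $s$. For $s\le s_0$ we have $\Phi(\gamma^s)=0$. For $s_{j-1}<s\le s_j$ we have $V_{\mathbb Z}(s)^{1/p}\ge t_j/2$, by the maximality of $s_{j-1}$ and, when $j=1$, the choice of $\tau$. Thus

$$
\Phi(\gamma^s)\le\Phi(\gamma_j)\le8\,V_{\mathbb Z}(s)^{1/p}.
$$

The integral forms of Lemmas 2 and 1 give the required plans.

**Step 6: We prove part (c).** We couple the increments, as in the permutation algorithm for online matching [13, 14]. By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)$ is a norm of $\mu-\nu$. Hence, in the notation of Algorithm 1,

$$
W_1\big(\gamma_j-\gamma_{j-1},\,Q_k^j-Q_k^{j-1}\big)\le D(\gamma_j,P_k)+D(\gamma_{j-1},P_k).
$$

By Lemma 1, there is a plan $\mathbf Z_j$ with marginals $Q_k^j-Q_k^{j-1}$ and cost at most $\Phi(\gamma_j)+\Phi(\gamma_{j-1})$. Replace $\mathbf X^{s_j}$ by $\mathbf X^{s_0}+\mathbf Z_1+\dots+\mathbf Z_j$ and interpolate. The plans themselves now increase with $s$.

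By (6), the cost at $s_1$ is at most $2\tau$, and the cost at $s_j$ is at most

$$
\frac{2q}{q-1}\sum_{i=1}^j(t_i+t_{i-1})\le\frac{2q(q+1)}{(q-1)^2}\,t_j .
$$

Averaging as in Step 4 gives increasing families whose guarantee tends to $\frac{2q(q+1)}{(q-1)\ln q}$ as $N\to\infty$. For $q=5$, this is $15/\ln5<10$. So for large $N$ we have $\mathbf X^s\le\mathbf X^{\bar s}$ and $\langle\mathbf C,\mathbf X^s\rangle\le10\,V(s)$ for all $s$. The plan $\mathbf X^{\bar s}$ is as claimed. ∎

## B PROOF OF THEOREM 2

It is clear that (b) implies (c). Steps 1 and 2 show that (a) implies (b), and Step 3 shows that (c) implies (a).

**Step 1: We compute $\Phi$ in an ultrametric space.** The closed balls of the finite space $Y$ form a tree under inclusion, with root $Y$ and the singletons as leaves. For a ball $E\ne Y$ with parent $E^+$, put $w_E=\operatorname{diam}(E^+)^p-\operatorname{diam}(E)^p\ge0$. The smallest ball containing $y$ and $z$ has diameter $d(y,z)$, so

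$$
d(y,z)^p=\sum_{E:\ y\in E,\ z\notin E}w_E .
$$

Any embedding of $\beta$ in $P$ sends mass at least $(\beta(E)-P(E))_+$ out of $E$. Equality holds for all $E$ at once if we process the balls from the leaves upward and match as much remaining mass as possible inside each. Therefore

$$
\Phi(\beta)^p=\sum_{E\ne Y}\chi_E\big(\beta(E)\big),\qquad\chi_E(x)=w_E\sum_k\lambda_k\big(x-P_k(E)\big)_+,
$$

and each $\chi_E$ is convex.

**Step 2: We exchange without loss.** Let $\alpha$ and $\beta$ minimize $\Phi$ at masses $s<t$. There is a measure $\eta$ of mass $t-s$ with

$$
\eta(E)\le\big(\beta(E)-\alpha(E)\big)_+\quad\text{for every ball }E .
$$

Indeed, the right side is at most the sum of the same quantities over the children of $E$, so the mass can be distributed from the root downward. In particular, $\eta\le\beta$.

For each $E$, either $\eta(E)=0$, or both $\alpha(E)+\eta(E)$ and $\beta(E)-\eta(E)$ lie in $[\alpha(E),\beta(E)]$. By convexity,

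$$
\Phi(\alpha+\eta)^p+\Phi(\beta-\eta)^p\le\Phi(\alpha)^p+\Phi(\beta)^p .
$$

Since $\beta-\eta$ has mass $s$, we have $\Phi(\beta-\eta)\ge\Phi(\alpha)$. Hence $\alpha+\eta$ is a minimizer at mass $t$.

Repeating this along the breakpoints of $V$ gives an increasing sequence of minimizers. Lemmas 2 and 1, followed by interpolation, give a nested family of optimal plans.

**Step 3: We prove the converse.** Suppose that $d(a,c)>\max\{d(a,b),d(b,c)\}$. Consider the instance anchored at $P_0=\delta_a+\delta_b+\delta_c$, with marginals $P_x=P_0-\delta_x$ for $x\in\{a,b,c\}$. Take $\lambda_a=\lambda_c=1$ and $\lambda_b=1-\epsilon$, where $\epsilon>0$ is small. On these three points, define

$$
e(a,b)=d(a,b)^p,\quad e(b,c)=d(b,c)^p,\quad e(a,c)=\min\{d(a,c)^p,\ e(a,b)+e(b,c)\}.
$$

Then $e$ is a metric, $e\le d^p$, and $e(a,c)>\max\{e(a,b),e(b,c)\}$.

Let $\beta\le P_0$ have mass $1$. An embedding in $P_x$ must move all the mass at $x$, so

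$$
\Phi(\beta)^p\ge\beta(a)e(a,b)+\beta(c)e(b,c)+(1-\epsilon)\beta(b)\min\{e(a,b),e(b,c)\}.
$$

Equality holds for $\beta=\delta_b$, which is therefore the unique minimizer.

Let $\beta=P_0-h$ have mass $2$, so that $h$ is a probability measure. An embedding in $P_x$ now has image $P_x$. Testing against the function $e(x,\cdot)$, which is $1$-Lipschitz for $e$, gives $D(\beta,P_x)^p\ge\sum_zh(z)e(x,z)$. Thus

$$
\Phi(\beta)^p\ge\sum_zh(z)G(z),\qquad G(z)=\sum_x\lambda_xe(x,z),
$$

with equality for $h=\delta_b$. For small $\epsilon$, the value $G(b)=e(a,b)+e(b,c)$ is smaller than both $G(a)=(1-\epsilon)e(a,b)+e(a,c)$ and $G(c)=(1-\epsilon)e(b,c)+e(a,c)$. So the unique minimizer is $\delta_a+\delta_c$, which does not dominate $\delta_b$.

The anchored instance therefore has price greater than one. The same holds for the four-marginal barycenter cost with a large finite coefficient $\Lambda$. ∎

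## C PROOF OF THEOREM 3

We use the bijection with monotone triangles [19]. It states that $M$ is an alternating sign matrix if and only if, for each $s$, the sum of its first $s$ rows is the indicator vector of a set $\{a(s,1)<\dots<a(s,s)\}\subseteq[n]$, and

$$
a(s+1,t)\le a(s,t)\le a(s+1,t+1)\qquad(1\le t\le s<n).\tag{8}
$$

Both (c) and (d) imply (b). We show that (b) implies (a), and that (a) implies (c) and (d).

A *chain* of length $s$ is a sequence $u^1,\dots,u^s\in[n]^m$ that is strictly increasing in every coordinate. We identify it with the plan $\sum_t\delta_{u^t}$.

**Step 1: We reduce to chains.** We claim that, for a Monge tensor, every optimal plan of integer mass $s$ has the same marginals as a convex combination of optimal chains.

We first apply the usual Monge rearrangement [4]. Among optimal plans with the given marginals, choose $\mathbf X$ maximizing $\sum_vX_v(v_1+\dots+v_m)^2$. Suppose its support contains incomparable indices $u$ and $v$. Moving equal masses from $u,v$ to $u\wedge v,u\vee v$ keeps the marginals, does not increase the cost, and strictly increases this sum. This is a contradiction, so the support is totally ordered.

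We can therefore write $\mathbf X=\int_0^s\delta_{w(\omega)}\,d\omega$ for a nondecreasing right-continuous step function $w:[0,s)\to[n]^m$. Each coordinate of $w$ takes any given value on a half-open interval of length at most $1$. So for each $\omega\in[0,1)$, the sequence $w(\omega),w(\omega+1),\dots,w(\omega+s-1)$ is a chain. The plan $\mathbf X$ is the average of these chains, and those with positive weight must be optimal.

**Step 2: We prove that (b) implies (a).** By Step 1, $\mathbf a^s$ is the indicator vector of a set $\{a(s,1)<\dots<a(s,s)\}$, and these are the first coordinates of every optimal chain of length $s$.

Let $u$ and $v$ be optimal chains of lengths $s$ and $s+1$. We uncross them, in the spirit of the path-swapping argument of [1]. The sequences

$$
(u^1\vee v^1,\dots,u^s\vee v^s)\qquad\text{and}\qquad(u^1\wedge v^1,\dots,u^s\wedge v^s,v^{s+1})
$$

are chains of lengths $s$ and $s+1$. By the Monge property, their total cost is at most that of $u$ and $v$, so both are optimal. The first of them thus has the same first coordinates as $u$, which gives $a(s+1,t)\le a(s,t)$. The same argument applied to

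$$
(u^1\wedge v^2,\dots,u^s\wedge v^{s+1})\qquad\text{and}\qquad(v^1,u^1\vee v^2,\dots,u^s\vee v^{s+1})
$$

gives $a(s,t)\le a(s+1,t+1)$. This proves (8).

**Step 3: We prove that (a) implies (c).** Define $b:[n]^2\to[n]$ by

$$
b(j,l)=a(n-l+j,\,j)\ \text{ if }j\le l,\qquad b(j,l)=j\ \text{ if }j\ge l .
$$

The two formulas agree when $j=l$, since $a(n,j)=j$. By (8), $b$ is nondecreasing in each argument. Set

$$
C_{(i,j,l)}=\big(i-b(j,l)\big)^2+n^2(n+j-l)^2 .
$$

A tensor is Monge if all its mixed second differences are nonpositive. In the variables $(i,j)$ and $(i,l)$, these equal $-2$ times an increment of $b$. In the variables $(j,l)$, the first term contributes at most $2n^2$ and the second contributes $-2n^2$. So $\mathbf C$ is Monge.

Any chain $(i_t,j_t,l_t)_{t\le s}$ has $j_t\ge t$ and $l_t\le n-s+t$, so $n+j_t-l_t\ge s$. Its cost is therefore at least $n^2s^3$. Equality holds exactly when

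$$
j_t=t,\qquad l_t=n-s+t,\qquad i_t=b(t,n-s+t)=a(s,t)\qquad\text{for all }t .
$$

These triples do form a chain, which is thus the unique optimal one. By Step 1, the activation matrix exists and equals $M$.

**Step 4: We prove that (a) implies (d).** For $i\in[n-1]$ and $s\in[n]$, the partial row sum $M_{s,1}+\dots+M_{s,i}$ is $0$ or $1$. Put $z_{i,s}=1+s/n^2$ in the first case and $z_{i,s}=-(1+s/n^2)$ in the second. For small $\epsilon>0$, take the following $n+1$ marginals:

- a first marginal with points $x_j=2j-n-1$ for $j\in[n]$, and coefficient $1$;
- for each $i\in[n-1]$, an auxiliary marginal with points $z_{i,s}/\epsilon$ for $s\in[n]$, and coefficient $\epsilon$;
- a last marginal with $n$ points at $0$, and coefficient $1-(n-1)\epsilon$.

Index each marginal in increasing order of position, so that the cost is Monge. The coefficients sum to $2$. For a tuple $(x,z_1/\epsilon,\dots,z_{n-1}/\epsilon,0)$ with $Z=\sum_iz_i$, the quadratic barycenter cost is

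$$
x^2+\frac1\epsilon\sum_iz_i^2-\frac12(x+Z)^2=\frac1\epsilon\sum_iz_i^2-Z^2+\frac12(x-Z)^2.\tag{9}
$$

There are finitely many chains, and only the first term on the right depends on $\epsilon$. So for small $\epsilon$, every optimal chain minimizes the total of that term. An optimal chain of length $s$ therefore uses exactly the values $z_{i,1},\dots,z_{i,s}$ in the $i$-th auxiliary marginal.

The number of negative values among these is $\#\{t:a(s,t)\le i\}$. Hence the $t$-th smallest of them is negative if and only if $a(s,t)\le i$. Writing $a=a(s,t)$, the $t$-th tuple of the chain has $a-1$ positive values $z_i$ and $n-a$ negative ones. Since $(a-1)-(n-a)=x_a$, we get

$$
|Z-x_a|\le(n-1)/n<1 .
$$

The points $x_j$ are spaced $2$ apart, so $x_a$ is the unique minimizer of the last term in (9). These minimizers increase strictly with $t$, so they can be used simultaneously. Every optimal chain thus has first coordinates $a(s,1),\dots,a(s,s)$.

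This conclusion amounts to finitely many strict inequalities between costs of chains. It is therefore preserved when we move the points of the last marginal slightly to make them distinct. By Step 1, the activation matrix is $M$. ∎

## D PROOF OF REMAINING RESULTS

### D.1 Proof of Lemma 1

For each $y\in Y$, the rows $f_1(y,\cdot),\dots,f_m(y,\cdot)$ all have mass $\beta(y)$. Couple them by the north-west corner rule, which uses at most $mn$ tuples and preserves integrality. Add these couplings over $y$. Using $y$ as a competitor in (1) gives the cost bound.

Conversely, given a plan $\mathbf X$, let $y_v\in Y$ be a minimizer in (1). Take $\beta=\sum_vX_v\delta_{y_v}$ and $f_k=\sum_vX_v\delta_{(y_v,x_{k,v_k})}$. ∎

### D.2 Proof of Lemma 2

Let $g$ be an optimal embedding of $\gamma$ in $P$, and let $A$ and $B$ be the images of $f$ and $g$. View $g-f$ as a flow between a left and a right copy of $Y$, where negative entries flow from right to left. Its net outflow is $\gamma-\alpha\ge0$ on the left and $A-B$ on the right.

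Decompose this flow into cycles and paths from vertices of positive net outflow to vertices of negative net outflow. Let $h$ be the sum of the cycles and of the paths that start on the right. Both $f+h$ and $g-h$ lie entrywise between $f$ and $g$, and their images lie entrywise between $A$ and $B$. They are therefore embeddings of $\alpha$ and $\gamma$ in $P$, respectively.

The optimality of $f$ gives $\ell(h)\ge0$, so $g-h$ is optimal. It is obtained from $f$ by adding paths that start on the left, so its image dominates $A$. With integral data, both $g$ and the decomposition can be chosen integral. ∎

### D.3 Proof of Proposition 1

**Upper bounds.** Let $\alpha$ and $\beta$ minimize $\Phi$ at masses $s$ and $t$, with values $a\le b$. Consider the two increasing pairs $(\alpha,\alpha\oplus\beta)$ and $(\frac st\beta,\beta)$. Their values of $\Phi$ are at most $(a,a+2b)$ and $(b,b)$, respectively. Each yields a nested pair of plans, by Lemmas 2 and 1.

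If $b\le(1+\sqrt2)a$, use the second pair. Otherwise $a+2b\le(1+\sqrt2)b$, and we use the first. This proves $\rho_p\le(1+\sqrt2)^p$.

For $p=1$ and $b>0$, mix the two pairs with weights $b/(a+b)$ and $a/(a+b)$. The two costs are then at most $2ab/(a+b)\le2a$ and $2b$. If $b=0$, either pair has cost zero. Hence $\rho_1\le2$.

**The lower bound $2$.** We adapt the star example for incremental medians [18, 11]. Take a star with center $o$, leaves $1,\dots,N$ and unit edges. Anchor at $P_0=\delta_o+\sum_i\delta_i$, and let $P_k=P_0-\delta_k$ and $\lambda_k=1$ for $k\in[N]$.

At mass $1$, only $\delta_o$ has cost zero. At mass $N$, the measure $\sum_i\delta_i$ has cost at most $N$. A measure $\beta$ of mass $N$ with $\delta_o\le\beta\le P_0$ equals $P_0-h$ for a probability measure $h$ on the leaves. An embedding of $\beta$ in $P_k$ carries mass at least $1-h(k)$ across the $k$-th edge, and at least $h(i)$ across each other edge $i$. Since $d^p\ge d$ on the star,

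$$
\Phi(\beta)^p\ge\sum_k2\big(1-h(k)\big)=2(N-1).
$$

Letting $N\to\infty$ gives $\rho_p\ge2$.

**The exponential lower bound.** Let $\kappa=1+\sqrt2$, so that $\kappa^2=1+2\kappa$. On the line, anchor at $P_0=\delta_{-1-\kappa}+\delta_0+\delta_{1+\kappa}$ and take

$$
P_1=\delta_{-1}+\delta_{\kappa^2},\qquad P_2=\delta_1+\delta_{-\kappa^2},\qquad\lambda_1=\lambda_2=1 .
$$

The measures $\delta_0$ and $P_0-\delta_0$ show that $V(1)\le2$ and $V(2)\le4\kappa^p$.

Let $\alpha\le\beta\le P_0$ be the $0$-th marginals of a nested $\rho$-optimal pair with masses $1$ and $2$, and put $\theta=\alpha(0)$. The points $\pm(1+\kappa)$ are at distance at least $\kappa$ from the supports of $P_1$ and $P_2$. Hence

$$
2\rho\ge\Phi(\alpha)^p\ge2(1-\theta)\kappa^p .
$$

At mass $2$, each of the points $\pm\kappa^2$ receives a full unit. At most $\beta(\pm(1+\kappa))$ of it comes from the adjacent point of $P_0$, and the rest travels a distance of at least $\kappa^2$. These two remainders add up to at least $\beta(0)\ge\theta$. Hence

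$$
4\kappa^p\rho\ge\Phi(\beta)^p\ge\theta\kappa^{2p}.
$$

Together, the two inequalities give $5\rho\ge\kappa^p$. ∎

### D.4 Proof of Proposition 2

Let $\mathbf C^0$ be the cost (1) with the minimum taken over $Y_0$, and let $V_0$ be its value function. Replacing a minimizer $y$ by a nearest point of $Y_0$ at most doubles each distance $d(x_{k,v_k},y)$. So $\mathbf C\le\mathbf C^0\le2^p\mathbf C$. In the Euclidean quadratic case, choosing $y=x_{l,v_l}$ with probability proportional to $\lambda_l$ gives expected cost $2C_v$, so $\mathbf C^0\le2\mathbf C$.

For small $\tau$, Step 4 of Appendix A shows that the output is $8^p$-optimal for $\mathbf C^0$. This gives the factors $16^p$ and $128$ for $\mathbf C$.

For the running time, consider the polytope of all $(\beta,f_1,\dots,f_m)$ such that $\beta$ is a measure on $Y_0$ and each $f_k$ embeds it in $P_k$. It has $O(m^2n^2)$ variables. Each breakpoint of $V_0$ is attained at a vertex of this polytope. By the standard bounds on vertices of rational polyhedra [5], every nonzero value of $V_0$ at a breakpoint lies in $[2^{-L},2^L]$, for a computable $L$ that is polynomial in the input length. Thus $\tau=2^{-L}$ is small, and the algorithm stops with $j\le2L+1$.

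Each $\beta_j$ is found by a linear program over this polytope, with one added cost constraint. Let $N$ be a common denominator of the weights and of all the $\beta_j$. It has polynomial bit length. Lines 3 and 4 are transportation problems, with lower bounds on the image in line 4. By integrality, their solutions can be kept in $N^{-1}\mathbb Z$. Finally, each plan in line 5 has at most $m^2n^2$ nonzero entries and is computed by the north-west corner rule. ∎

### D.5 Extension to General Measures

Let $P_1,\dots,P_m$ be finite measures on Euclidean space with finite $p$-th moments. For submeasures $Q_k\le P_k$ of equal mass, let $J(Q_1,\dots,Q_m)$ be the $p$-th root of the least cost of a coupling. By gluing and Minkowski's inequality, replacing each $Q_k$ by a measure $Q_k'$ of the same mass changes $J$ by at most $\big(\sum_k\lambda_kW_p(Q_k,Q_k')^p\big)^{1/p}$.

Given $\epsilon>0$, choose a Borel map $R$ with finitely many values such that $\sum_k\lambda_k\int\|x-R(x)\|^p\,dP_k\le\epsilon^p$. A submeasure of $P_k$ pushes forward to a submeasure of $R_\#P_k$. A submeasure $\phi\cdot R_\#P_k$ lifts to $(\phi\circ R)\cdot P_k$. Both operations preserve mass and order, and they change $J$ by at most $\epsilon$. Applying Theorem 1(a) to the measures $R_\#P_k$ and lifting gives nested submeasures $Q_k^s\le P_k$ of mass $s$ with

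$$
J(Q_1^s,\dots,Q_m^s)\le K_p^{1/p}\big(V(s)^{1/p}+\epsilon\big)+\epsilon .
$$

The submeasures of $P_k$ form a weakly compact set, and a nested family is $1$-Lipschitz in $s$ for the total variation norm. By the Arzelà–Ascoli theorem, along a sequence $\epsilon\to0$ the families converge weakly for every $s$. The limit is nested. It is $K_p$-optimal because $J$ is weakly lower semicontinuous. ∎
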